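# RANKS SUFFICE: GAUSSIAN THRESHOLDS FOR SPARSE TRANSELLIPTICAL LEARNING PROBLEMS

Claude

*Autonomous unpublished manuscript*

We study sparse regression when a Gaussian sample has been distorted twice: each row by an unknown, possibly heavy-tailed factor, and each column by an unknown increasing function. The standard approach minimizes a nonconvex loss built from Kendall's tau. We prove that, when the dimension $d$ is much larger than the sample size $n$, the two distortions can be undone. From the ranks alone we reconstruct almost all rows of the latent Gaussian matrix, with error of order $\sqrt{\log\log n}$ in any fixed direction. As a consequence, every fixed-design guarantee for the Gaussian linear model with polynomially small failure probability holds for rank data, with asymptotically the same constants. In particular, for an uncorrelated latent design the sharp threshold for support recovery is exactly the Gaussian one. If the radial distribution may vary with $n$, a constant factor must be lost. We prove that nothing more is lost, in any dimension and over the whole transelliptical family. A path following method recovers an $s$-sparse support from order $s\log d$ observations at signal strength of order $\sqrt{\log d/n}$. It follows that a well-conditioned transelliptical graph with edge strength $\theta$ can be learned from order $\theta^{-2}\log d$ observations, whatever its degree.

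## 1. Introduction

This paper concerns a sparse linear model that is never seen directly. In the main case, the rows $G_i=(G_{i0},\dots,G_{id})$, $i=1,\dots,n$, are independent Gaussian vectors with standard marginals, and

$$G_{i0}=\sum_{j=1}^d\beta_j^*G_{ij}+\sigma\epsilon_i,\qquad Z_{ij}=f_j(\xi_iG_{ij}).\tag{1.1}$$

Only the $Z_{ij}$ are observed. The radial factors $\xi_i>0$ and the strictly increasing functions $f_j$ are unknown, and $\beta^*$ has at most $s$ nonzero entries. Linear $f_j$ give elliptical design regression. Equal $\xi_i$ give Gaussian copula regression.

The usual method estimates the latent correlation matrix by a transform $\widehat\Sigma$ of Kendall's tau and minimizes

$$\tfrac12(-1,\beta^T)\,\widehat\Sigma\,(-1,\beta^T)^T+\mathcal P_\lambda(\beta),\tag{1.2}$$

where $\mathcal P_\lambda$ is a penalty. The matrix $\widehat\Sigma$ may be indefinite, and (1.2) is the leading example of a nonconvex loss in Wang, Liu and Zhang (2014). For this loss they obtained the rate $\|\beta^*\|_1\sqrt{s\log d/n}$. Their strongest statistical result, support recovery at signal strength of order $\sqrt{\log d/n}$, was proved only for least squares.

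The least squares proof uses the independence of the noise and the design. In (1.2), the Hessian and the gradient at $\beta^*$ are dependent. This leaves a second-order term, whose natural bound $s/n$ exceeds $\sqrt{\log d/n}$ once $s^2>n\log d$. Kendall's tau is also inefficient by a constant factor, even for Gaussian data. We ask how much of this loss is inherent in the model.

The answer has two parts.

- **For a fixed radial distribution and $d\gg n$, nothing is lost.** We compute from the ranks a matrix $\widehat G$ such that, on almost all rows and for every fixed $b$,
$$\|(\widehat G-G)b\|_2=O_P\big(\|b\|_2\sqrt{\log\log n}\big)\tag{1.3}$$
when the latent correlation matrix has bounded norm. For comparison, $\|Gb\|_2$ is of order $\sqrt n$. The bound does not depend on the number of nonzero entries of $b$. It yields a general reduction to the Gaussian linear model. For an uncorrelated latent design, we deduce that the threshold for support recovery is exactly $\sigma(\sqrt{2\log d}+\sqrt{2\log s})/\sqrt n$.

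- **Uniformly over radial distributions, only a constant is lost.** The worst radial distributions force every rank-based selector to use a signal larger by a factor of at least $\pi/2$. A modification of path following attains the optimal orders of sample size and signal strength for every transelliptical distribution. It also applies to regression with noisy covariates and to graph selection.

Section 2 describes the models and §3 the methods. The results are stated in §4 and proved in §5. Section 6 compares them with earlier work.

**Notation.** We write $\Phi,\phi$ for the standard normal distribution function and density. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the operator norm of a symmetric matrix. We put $S=\operatorname{supp}(\beta^*)$. The vector $v_T$ agrees with $v$ on $T$ and vanishes elsewhere. Constants $c,C$ may change from line to line. Throughout, $n\ge16$, $d\ge3$ and $1\le s\le d$.

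## 2. Some Semiparametric Sparse Learning Problems

### 2.1. Transelliptical Regression

Let $\Sigma$ be a correlation matrix indexed by $\{0,\dots,d\}$, where $0$ is the response. Let $\Gamma$ be its block on $\{1,\dots,d\}$, and suppose that $\Gamma\beta^*=(\Sigma_{j0})_{j\ge1}$. In the *transelliptical model*,

$$Z_{ij}=f_j(V_{ij}),\qquad V_i=\Xi_i\Sigma^{1/2}U_i.$$

Here the $U_i$ are uniform on the unit sphere, the $\Xi_i>0$ are identically distributed, and all these variables are independent. No moments are assumed.

Model (1.1) is the *scale mixture* case $V_i=\xi_iG_i$, with $G_i\sim N(0,\Sigma)$ independent of $\xi_i$. It includes the Gaussian, Cauchy and Student families. In this case $\epsilon$ is a standard normal vector, independent of the design columns and of the $\xi_i$.

### 2.2. Nonconvex Loss Function

Given a block of $h\ge2$ observations, form $M=\lfloor h/2\rfloor$ disjoint pairs. Let $W_1,\dots,W_M\in\{\pm1\}^{d+1}$ be the signs of the differences within the pairs. The paired version of the Kendall estimator is

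$$\widehat\Sigma=\sin\Big(\frac{\pi}{2M}\sum_{i=1}^MW_iW_i^T\Big),\tag{2.1}$$

where the sine acts entrywise. The loss of the block is $\mathcal L(\beta)=\frac12(-1,\beta^T)\widehat\Sigma(-1,\beta^T)^T$.

A loss of the same form arises when covariates are observed with additive noise of known covariance. There, $\widehat\Sigma$ is the sample second moment matrix minus the noise covariance.

## 3. Reconstruction and Path Following Methods

### 3.1. Reconstruction from Ranks

Among three observations, the one with the largest radial factor is the least likely to be the median in a given column. With many columns, counting medians therefore reveals the radial factors. These determine the distribution within each column, so that ranks can be converted into values.

**Algorithm 1** (parameters $A\ge1$ and $\tau>0$).

1. For $i\ge3$, let $\widehat p_i$ be the fraction of columns $j\ge1$ in which $Z_{ij}$ is the median of $Z_{1j},Z_{2j},Z_{ij}$. Let $\widehat p_i'$ be the fraction in which $Z_{1j}$ is the median. Put
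$$\widehat t_i=\frac{\cos(\pi\widehat p_i)\sin(\pi\widehat p_i')}{\sin(\pi\widehat p_i+\pi\widehat p_i')},$$
with $\widehat t_i=0$ if the denominator vanishes. Let $\widehat\ell_i$ be the point $\ell\in[-A-1,A+1]$ at which $e^{2\ell}/(1+e^{2\ell})$ is closest to $\widehat t_i$. Set $\widehat\xi_i=e^{\widehat\ell_i}$.

2. Keep each row $i\ge3$ independently with probability $\sin^2\vartheta(\widehat\ell_i)$, where
$$\vartheta(\ell)=\tfrac\pi2\min\{1,(A+1-|\ell|)_+\}.$$
Let $I$ be the set of rows kept, and let $N=|I|$.

3. Define
$$\widehat F(v)=\frac1N\sum_{i\in I}\Phi(v/\widehat\xi_i),\qquad \widehat a_k=N\int_{(k-1)/N}^{k/N}\widehat F^{-1}(u)\,du.$$
Let $R_{ij}$ be the rank of $Z_{ij}$ among the rows in $I$. Set $\widehat G_{ij}=\widehat a_{R_{ij}}/\widehat\xi_i$.

4. Return the design $\widehat X$ formed by columns $1,\dots,d$ of $\widehat G$. Return the response $\widehat y=\widehat G_{\cdot0}+\tau z$, where $z$ is an independent standard normal vector.

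Step 2 removes rows with extreme radial factors. It is randomized so that $I$ is nearly independent of $G$. The noise in Step 4 hides the reconstruction error from whatever procedure is applied next.

### 3.2. Path Following with Rotating Blocks

For $L>1$, define on any Euclidean space with norm $|\cdot|$ the map

$$\mathcal T_\lambda(x)=x\min\{1,L(1-\lambda/|x|)_+\},\qquad \mathcal T_\lambda(0)=0.$$

This is the thresholding rule of the minimax concave penalty (Zhang, 2010). Put $\nu=L/(L-1)$. The map is $L$-Lipschitz, vanishes for $|x|\le\lambda$, is the identity for $|x|\ge\nu\lambda$, and moves no point by more than $\lambda$.

**Algorithm 2** (a loss $\mathcal L$ on the full sample; parameters $\eta,L,\omega,\lambda_0,\lambda_{\rm tgt},m$). Starting from $\beta^0=0$, iterate

$$\beta^{t+1}=\mathcal T_{\lambda_t}\big(\beta^t-\eta\nabla\mathcal L(\beta^t)\big),\qquad\lambda_t=\max\{\lambda_{\rm tgt},\omega^t\lambda_0\},$$

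thresholding each coordinate. Stop after $m$ steps at level $\lambda_{\rm tgt}$, and call the result $\widetilde\beta$.

The next algorithm removes the dependence between Hessian and gradient. It runs $2m$ copies of the iteration, stored as the columns $B_a$ of a $d\times2m$ array. For such arrays we use the norms

$$|B_{j\cdot}|^2=\frac1{2m}\sum_aB_{ja}^2,\qquad\|B\|^2=\sum_j|B_{j\cdot}|^2.$$

**Algorithm 3.**

1. Split the sample into $2m$ blocks of size $h=\lfloor n/(2m)\rfloor$. Index their losses $\mathcal L_a$ modulo $2m$.
2. Set every column of $B^0$ equal to $\widetilde\beta$.
3. For $t=1,\dots,m$, set $B^t=\mathcal T_{\lambda_{\rm tgt}}(\mathcal G_tB^{t-1})$. The thresholding acts on whole rows, and
$$(\mathcal G_tB)_a=B_a-\eta\nabla\mathcal L_{a+t}(B_a).$$
4. Return the average $\widehat\beta$ of the columns of $B^m$.

Within Algorithm 3, no copy uses a block twice, yet every selection decision uses all the blocks.

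## 4. Theoretical Results

### 4.1. Assumptions

Algorithm 1 is analyzed conditionally on the radial factors. Write $\ell_i=\log(\xi_i/\xi_1)$ and $\Lambda=\|\Gamma\|$.

**Assumption 4.1.** Model (1.1) holds with fixed $\xi_1,\dots,\xi_n>0$, and $|\ell_2|\le A$.

Suppose the $\xi_i$ are drawn from any fixed distribution on $(0,\infty)$. For large $A$, this assumption then holds with probability close to one, and most rows satisfy $|\ell_i|\le A$.

The uniform theory uses the following two assumptions instead.

**Assumption 4.2.** There are $0<\rho_-\le\rho_+$, with $\kappa=\rho_+/\rho_-$, such that $v^T\Gamma v\in[\rho_-,\rho_+]$ for all unit vectors $v$ with at most $\widetilde s=2100\kappa^2s$ nonzero entries.

The sparsity level has the same order as in Assumption 4.4 of Wang, Liu and Zhang (2014).

**Assumption 4.3.** The observations are independent, and $\|\beta^*\|\le K$ for some $K\ge1$. For every block of size $h\ge2$, the symmetric matrix $E=\widehat\Sigma-\Sigma$ satisfies

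$$\mathbb E\exp(x\,u^TEv)\le\exp\Big(\frac{K|x|+K^2x^2}{h}\Big),\qquad|x|\le h/K.\tag{4.1}$$

Here $u,v$ range over unit vectors with at most $\widetilde s$ nonzero entries outside coordinate $0$.

For sub-Gaussian data with sub-Gaussian additive noise, (4.1) is the usual Bernstein condition. It also holds for ranks.

**Lemma 4.4.** In the transelliptical model, Assumption 4.2 implies Assumption 4.3 for the estimator (2.1), with $K$ depending only on $\rho_-$ and $\rho_+$.

### 4.2. Main Theorems

All proofs are given in §5.

#### 4.2.1. Theory with Exact Constants

For $b\in\mathbb R^{d+1}$, let $\rho(b)$ be the largest eigenvalue of $\Sigma$ restricted to the support of $b$. Let $G_I$ consist of the rows of $G$ in $I$.

**Theorem 4.5 (Reconstruction).** For every $A\ge1$ and $\alpha\in(0,1)$ there is $C=C(A,\alpha)$ with the following property. Suppose that Assumption 4.1 holds and $d\ge Cn\Lambda$. Fix $b\in\mathbb R^{d+1}$. With probability at least $1-\alpha$:

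1. The set $I$ contains every $i\ge3$ with $|\ell_i|\le A$.
2. $\|(\widehat G-G_I)b\|^2\le C\rho(b)\|b\|^2\log\log n$.
3. For all $v\in\mathbb R^d$,
$$\big|\|\widehat Xv\|-\sqrt N\|\Gamma^{1/2}v\|\big|\le C\sqrt{\|v\|_0\log d}\,\big(\|v\|+\|\Gamma^{1/2}v\|\big).$$

Result 3 says that $\widehat X$ has asymptotically the same sparse Gram matrices as the latent design. Result 2, applied to $b^*=(1,-\beta^{*T})^T$, says that the reconstructed data almost satisfy the latent linear model. The next theorem turns this into a statement about arbitrary procedures.

**Theorem 4.6 (Reduction to the Gaussian Linear Model).** Assume the conditions of Theorem 4.5. Let $\mathcal D$ be a measurable class of design matrices, and let $\mathcal F$ be a measurable set of pairs $(X,y)$. Suppose that, for every fixed $X\in\mathcal D$ and standard normal $g$,

$$\mathbb P\big\{(X,\,X\beta^*+\sqrt{\sigma^2+\tau^2}\,g)\in\mathcal F\big\}\le p_0.$$

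Then

$$\mathbb P\big\{\widehat X\in\mathcal D,\ (\widehat X,\widehat y)\in\mathcal F\big\}\le\alpha+(\log n)^{C\rho(b^*)\|b^*\|^2/\tau^2}\sqrt{p_0}.\tag{4.2}$$

Think of $\mathcal F$ as the event that some estimator fails. Under Assumption 4.2, we have $\rho(b^*)\le1+\rho_+$ and $\|b^*\|^2\le1+1/\rho_-$. The last term of (4.2) therefore vanishes whenever $p_0\le n^{-c}$. For $\sigma$ bounded below, the only costs are an arbitrarily small fraction of the rows and an arbitrarily small relative increase in the noise.

For example, the gradient condition of Wang, Liu and Zhang (2014, Assumption 4.1) fails with probability at most $1/d$ in the linear model. Their least squares convergence and estimation theorems thus apply to $(\widehat X,\widehat y)$, under their sparse eigenvalue condition. Sharp constants carry over as well.

**Theorem 4.7 (Sharp Threshold for Support Recovery).** In model (1.1), let $\Gamma$ be the identity and let $\sigma\in(0,1)$ be fixed and known. Let the $\xi_i$ be drawn independently from any fixed distribution on $(0,\infty)$. Suppose that $n\to\infty$, $d/n\to\infty$, $s\ge2$ and $s\log d/n\to0$. Put

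$$\theta^*=\sigma\,\frac{\sqrt{2\log d}+\sqrt{2\log s}}{\sqrt n},$$

and fix $\varepsilon\in(0,1)$.

1. If $\min_{j\in S}|\beta_j^*|\ge(1+\varepsilon)\theta^*$, then Algorithm 1, followed by Algorithm 2 with least squares loss, recovers $S$ with probability tending to one. The tuning does not depend on the radial distribution or on the $f_j$.
2. Over the vectors with $\min_{j\in S}|\beta_j^*|\ge(1-\varepsilon)\theta^*$, the worst-case error probability of every selector tends to one. This holds even if the selector observes $G$.

#### 4.2.2. Uniform Theory

Exact constants cannot hold uniformly over radial distributions.

**Proposition 4.8.** Let $\Gamma$ be the identity, $d\to\infty$ and $\log d/n\to0$. Suppose that $\beta^*$ has one nonzero entry, at an unknown position, equal to

$$\theta=(1-\varepsilon)\,\frac\pi2\sqrt{2\log d/n}.$$

There are radial distributions, depending on $n$, under which every rank-based selector has worst-case error probability at least $\varepsilon-o(1)$.

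The next theorem shows that the loss is never more than a constant factor. It places no condition on $d/n$ or on $\Lambda$.

**Theorem 4.9 (Support Recovery with a Nonconvex Loss).** Suppose that Assumptions 4.2 and 4.3 hold. Set

$$\eta=\frac1{\rho_+},\quad L=1+\frac1{4\kappa},\quad\varrho=1-\frac1{4\kappa},\quad\omega=\frac{1+\varrho}2,\quad\lambda_0=K.$$

Let $m$ be the least integer with $\varrho^{m-1}\le1/(64\kappa s)$. There is $C_0=C_0(K,\rho_-,\rho_+)$ such that, if

$$n\ge C_0s\log d,\qquad\lambda_{\rm tgt}\ge C_0\sqrt{\log d/n},\qquad\min_{j\in S}|\beta_j^*|\ge(4\kappa+2)\lambda_{\rm tgt},$$

then Algorithms 2 and 3 give

$$\operatorname{supp}(\widehat\beta)=S,\qquad\|\widehat\beta-\beta^*\|_\infty\le\lambda_{\rm tgt}$$

with probability at least $1-d^{-2}$. The total number of iterations is $O(\log n)$.

**Corollary 4.10 (Graph Selection).** In the transelliptical model, let the eigenvalues of $\Sigma$ lie in $[\rho_-,\rho_+]$. Suppose that every nonzero off-diagonal entry of $\Sigma^{-1}$ has magnitude at least $\theta\in(0,1]$. If

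$$n\ge C(\rho_-,\rho_+)\,\theta^{-2}\log d,$$

then the support of $\Sigma^{-1}$ can be recovered from the ranks in polynomial time, with probability at least $1-2/d$.

Order $\theta^{-2}\log d$ observations are necessary already for Gaussian data (Wang, Wainwright and Ramchandran, 2010).

## 5. Proof of Main Results

### 5.1. Sums over Columns

We use the Gaussian Hölder inequality of Chen, Dafnis and Paouris (2015, Theorem 1), in the following form. Let $Y_j$ be jointly Gaussian standard normal vectors whose joint covariance matrix has norm at most $\rho$. Then, for measurable $H_j=H_j(Y_j)$,

$$\mathbb E\prod_je^{H_j}\le\prod_j\big(\mathbb Ee^{\rho H_j}\big)^{1/\rho}.\tag{5.1}$$

**Lemma 5.1.** For $j\in J$, let $H_j$ be a centered function of column $j$ of $G$. Put $\rho=\|\Sigma_{JJ}\|$. Then

$$\mathbb E\Big(\sum_jH_j\Big)^2\le\rho\sum_j\mathbb EH_j^2.\tag{5.2}$$

If also $|H_j|\le h_j$, then $\mathbb E\exp(\sum_jH_j)\le\exp(\rho\sum_jh_j^2/2)$.

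*Proof.* The columns have joint covariance $\Sigma_{JJ}\otimes I_n$, so (5.1) applies. The second claim follows from Hoeffding's lemma. For bounded $H_j$, apply (5.1) to $xH_j$ and compare the terms of order $x^2$ as $x\to0$. This gives (5.2), which extends to general $H_j$ by approximation in $L^2$. □

### 5.2. Proof of Theorem 4.5

In this subsection, constants depend only on $A$ and $\alpha$. By rescaling the $f_j$, we may assume $\xi_1=1$. Let $\bar\ell_i$ be the projection of $\ell_i$ onto $[-A-1,A+1]$, and put $\delta_i=\widehat\ell_i-\bar\ell_i$.

We need three lemmas. They control the radial factors, the error in one column, and the effect of the estimated radial factors on the scores.

**Lemma 5.2.** With $\delta=C\sqrt{\Lambda/d}$, we have $\mathbb E\exp(\delta_i^2/\delta^2)\le2$ for all $i\ge3$.

*Proof.* Take three distinct rows $i,k,l$ and one column. Row $i$ is the median exactly when $V_{kj}-V_{ij}$ and $V_{lj}-V_{ij}$ have opposite signs. This has probability $\varphi_i/\pi$, where $\cos\varphi_i$ is the correlation of the two differences:

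$$\cos\varphi_i=\frac{\xi_i^2}{\sqrt{(\xi_i^2+\xi_k^2)(\xi_i^2+\xi_l^2)}},\qquad\cot\varphi_i=\frac{\xi_i^2}{\sqrt{\xi_i^2\xi_k^2+\xi_i^2\xi_l^2+\xi_k^2\xi_l^2}}.$$

The three angles sum to $\pi$. For the rows $1,2,i$ we obtain

$$\frac{\cos\varphi_i\sin\varphi_1}{\sin(\varphi_i+\varphi_1)}=\frac{\cot\varphi_i}{\cot\varphi_i+\cot\varphi_1}=\frac{e^{2\ell_i}}{1+e^{2\ell_i}}.$$

So Step 1 returns $\bar\ell_i$ when given the exact probabilities.

The denominator on the left equals $\sin\varphi_2$. It is bounded below, because $\cot\varphi_2\le\xi_2/\xi_1\le e^A$. The map $\widehat t_i\mapsto\widehat\ell_i$ is bounded and Lipschitz. Hence

$$|\delta_i|\le C\big(|\widehat p_i-\mathbb E\widehat p_i|+|\widehat p_i'-\mathbb E\widehat p_i'|\big).$$

By Lemma 5.1, both deviations are sub-Gaussian with variance proxy $\Lambda/d$. □

In the next two lemmas, let $1\le N\le n$ and $x_1,\dots,x_N\in[e^{-A-1},e^{A+1}]$. Define

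$$F(v)=\frac1N\sum_i\Phi(v/x_i),\qquad Q=F^{-1},\qquad a_k=N\int_{(k-1)/N}^{k/N}Q(u)\,du.\tag{5.3}$$

By symmetry, $a_{N+1-k}=-a_k$.

**Lemma 5.3.** For $0<u\le1/2$,

$$|Q(u)|\le C\sqrt{\log(1/u)},\qquad F'(Q(u))\ge cu\sqrt{\log(1/u)}.\tag{5.4}$$

If $Y_i\sim N(0,x_i^2)$ are independent, their order statistics satisfy

$$\mathbb E\sum_k(Y_{(k)}-a_k)^2\le C\log\log n.\tag{5.5}$$

*Proof.* For $v\le0$ we have $\Phi(e^{A+1}v)\le F(v)\le\Phi(e^{-A-1}v)$. Thus $1+|Q(u)|$ is comparable to $\sqrt{\log(1/u)}$. The Mills ratio bound gives $F'(v)\ge c(1+|v|)F(v)$ for $v\le0$. This proves (5.4). Since $\phi(\Phi^{-1}(u))\le Cu\sqrt{\log(1/u)}$, it also shows that $Q\circ\Phi$ is $C$-Lipschitz.

Let $F_N$ be the empirical distribution function of the $Y_i$. By Jensen's inequality, the sum in (5.5) is at most $N\mathcal W^2(F_N,F)$, where $\mathcal W$ is the quadratic Wasserstein distance:

$$\mathcal W^2(F_N,F)=\int_0^1(F_N^{-1}-Q)^2\,du=2\iint_{v\le w}\big[(F_N(v)-F(w))_++(F(v)-F_N(w))_+\big]\,dv\,dw.$$

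The second equality follows from $(y-x)_+^2=2\iint\mathbf 1(x\le v\le w<y)\,dv\,dw$.

Each term of the integrand is a convex function of a sum of independent indicators. The mean of such a function does not decrease when all success probabilities are replaced by their average (Hoeffding, 1956, Theorem 3). We may therefore replace the $Y_i$ by an i.i.d. sample from $F$.

Such a sample is the image of a standard normal sample under the Lipschitz map $Q\circ\Phi$. For a standard normal sample of size $N\ge3$, the expected squared Wasserstein distance to $\Phi$ is at most $C\log\log N/N$ (Bobkov and Ledoux, 2019, Corollary 6.14). The cases $N\le2$ are immediate. □

**Lemma 5.4.** Suppose that $x_ie^{\delta_i}\in[e^{-A-1},e^{A+1}]$ and $N^{-1}\sum_i\exp(\delta_i^2/\delta^2)\le C$. Let $\widehat a_k$ be the scores (5.3) for the numbers $x_ie^{\delta_i}$. Put $\chi_k(r)=\mathbf 1(r>N-k)-\mathbf 1(r\le k)$. Then

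$$\widehat a_r-a_r=\sum_{1\le k\le N/2}D_k\chi_k(r),\qquad|D_k|\le\bar D_k:=C'\delta N^{1/4}k^{-5/4}.$$

In particular, $\sum_k\bar D_k\sqrt k\le C''\delta\sqrt N$.

*Proof.* For $t\in[0,1]$, define $F_t,Q_t$ from $x_i(t)=x_ie^{t\delta_i}$. Differentiating $F_t(Q_t(u))=u$ gives $\partial_tQ_t=g_t(Q_t)$, where

$$g_t(v)=v\sum_iw_i(v)\delta_i,\qquad w_i(v)=\frac{\phi(v/x_i(t))}{Nx_i(t)F_t'(v)}.$$

The weights sum to one and satisfy $|w_i'(v)|\le C|v|w_i(v)$. Hence $|g_t'(v)|\le C(1+v^2)\sum_iw_i|\delta_i|$.

At $v=Q_t(u)$ with $u\le1/2$, (5.4) gives $Nw_i\le C/u$. By Jensen's inequality,

$$\exp\Big\{\Big(\sum_iw_i|\delta_i|/\delta\Big)^2\Big\}\le\sum_iw_ie^{\delta_i^2/\delta^2}\le C/u.$$

Using (5.4) again,

$$|\partial_t\partial_uQ_t(u)|=\frac{|g_t'(Q_t(u))|}{F_t'(Q_t(u))}\le\frac{C\delta\log(1/u)}u\le C\delta u^{-5/4}.$$

By symmetry, $|Q_1'(u)-Q_0'(u)|\le C\delta\min(u,1-u)^{-5/4}$ on $(0,1)$.

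Write $c_k=\widehat a_k-a_k$. Then

$$c_{k+1}-c_k=\int_0^1\big(Q_1'(u)-Q_0'(u)\big)(1-|Nu-k|)_+\,du,$$

which has magnitude at most $\bar D_k$ for $k\le N/2$. Take $D_k=c_{k+1}-c_k$ for $k<N/2$, and half this value for $k=N/2$. The representation follows by telescoping, since $c_{N+1-k}=-c_k$. □

*Proof of Theorem 4.5.* **Decoupling the selected rows.** Let $\mathbb P'$ be the law under which row $i$ is kept with probability $\sin^2\vartheta(\bar\ell_i)$, independently of $G$. Given $G$, the two laws of $I$ have Hellinger affinity $\prod_i\cos\{\vartheta(\widehat\ell_i)-\vartheta(\bar\ell_i)\}$. Their total variation distance is thus at most

$$\Big(1-\prod_i\cos^2\{\vartheta(\widehat\ell_i)-\vartheta(\bar\ell_i)\}\Big)^{1/2}\le\frac\pi2\Big(\sum_i\delta_i^2\Big)^{1/2}.$$

By Lemma 5.2, the two laws of $(G,I)$ are within $C\delta\sqrt n$ in total variation. For $d/(n\Lambda)$ large enough, this is at most $\alpha/2$, and $n\delta^2\le1$.

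We now work under $\mathbb P'$ and condition on $I$. Result 1 holds surely. Every $i\in I$ has $|\ell_i|<A+1$, so $\widehat\xi_i=\xi_ie^{\delta_i}$. We may assume that $I$ is nonempty. Each of the finitely many events below is given probability at least $1-\alpha/20$ by enlarging its constant. The first is

$$N^{-1}\sum_{i\in I}\exp(\delta_i^2/\delta^2)\le C,\tag{5.6}$$

which follows from Markov's inequality.

**Error in a fixed direction.** Let $a_k$ be the scores (5.3) for the true factors $(\xi_i)_{i\in I}$. Decompose

$$\widehat G_{ij}-G_{ij}=\widehat\xi_i^{-1}\big(E^{(1)}_{ij}+E^{(2)}_{ij}\big)+E^{(3)}_{ij},$$

where

$$E^{(1)}_{ij}=a_{R_{ij}}-\xi_iG_{ij},\qquad E^{(2)}_{ij}=\widehat a_{R_{ij}}-a_{R_{ij}},\qquad E^{(3)}_{ij}=(e^{-\delta_i}-1)G_{ij}.$$

The factors $\widehat\xi_i^{-1}$ are at most $e^{A+1}$.

The variable $E^{(1)}_{ij}$ is an odd function of column $j$, and hence is centered. Apply (5.2) for each $i$, sum over $i$, and use (5.5). This gives

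$$\mathbb E\|E^{(1)}b\|^2\le C\rho(b)\|b\|^2\log\log n.$$

The variables $\chi_k(R_{ij})$ are also odd functions of column $j$, and $\sum_i\chi_k(R_{ij})^2=2k$. On the event (5.6), Lemma 5.4 gives

$$\|E^{(2)}b\|\le\sum_k\bar D_k\Big\|\sum_jb_j\chi_k(R_{\cdot j})\Big\|.$$

The right side no longer involves the estimated radial factors. By (5.2), its mean is at most

$$\sum_k\bar D_k\sqrt{2k\rho(b)}\,\|b\|\le C\delta\sqrt{N\rho(b)}\,\|b\|\le C\sqrt{\rho(b)}\,\|b\|.$$

Finally, $|e^{-\delta_i}-1|\le C|\delta_i|$. The Cauchy–Schwarz inequality gives

$$\mathbb E\|E^{(3)}b\|^2\le CN\delta^2\,b^T\Sigma b\le C\rho(b)\|b\|^2.$$

Markov's inequality now proves result 2.

**The reconstructed design.** Sorting is a contraction in Euclidean norm. Therefore $\|E^{(1)}_{\cdot j}\|$ is an $e^{A+1}$-Lipschitz function of column $j$. Gaussian concentration and (5.5) give $\max_j\|E^{(1)}_{\cdot j}\|\le C\sqrt{\log d}$.

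On (5.6), we have $\|E^{(2)}_{\cdot j}\|\le\sum_k\bar D_k\sqrt{2k}\le C$ and $\sum_{i\in I}\delta_i^2\le C$. Together with the event $\max_{i,j}|G_{ij}|\le C\sqrt{\log d}$, the last bound gives $\|E^{(3)}_{\cdot j}\|\le C\sqrt{\log d}$. Let $X$ be the design part of $G_I$. Then, for all $v$,

$$\|(\widehat X-X)v\|\le C\sqrt{\log d}\,\|v\|_1\le C\sqrt{\|v\|_0\log d}\,\|v\|.$$

The rows of $X$ are i.i.d. $N(0,\Gamma)$. The standard bounds on the singular values of a Gaussian matrix, with a union bound over supports, give

$$\big|\|Xv\|-\sqrt N\|\Gamma^{1/2}v\|\big|\le C\sqrt{\|v\|_0\log d}\,\|\Gamma^{1/2}v\|\qquad\text{for all }v.$$

Result 3 follows. □

### 5.3. Proof of Theorem 4.6

Put $r=(\widehat G-G_I)b^*$ and $y^\circ=\widehat X\beta^*+\sigma\epsilon_I+\tau z$. Then $\widehat y=y^\circ+r$.

The pair $(I,\widehat X)$ is computed without the response column, so it is independent of $(\epsilon,z)$. Given this pair, $y^\circ$ follows the Gaussian linear model with variance $\sigma^2+\tau^2$. Hence

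$$\mathbb P\{\widehat X\in\mathcal D,\ (\widehat X,y^\circ)\in\mathcal F\}\le p_0.$$

Now condition on $(G,I)$. The laws of $\widehat y$ and $y^\circ$ are Gaussian with covariance $\tau^2I_N$, and their means differ by $r$. Their likelihood ratio has second moment $e^{\|r\|^2/\tau^2}$. By the Cauchy–Schwarz inequality,

$$\mathbb P\{(\widehat X,\widehat y)\in\mathcal F\mid G,I\}\le e^{\|r\|^2/(2\tau^2)}\,\mathbb P\{(\widehat X,y^\circ)\in\mathcal F\mid G,I\}^{1/2}.$$

Integrate over the event on which $\widehat X\in\mathcal D$ and result 2 of Theorem 4.5 holds. Jensen's inequality gives (4.2). □

### 5.4. Deterministic Analysis of Path Following

The next lemma applies both to vectors and to the arrays of Algorithm 3. The support of an array is its set of nonzero rows.

**Lemma 5.5.** Let $O$ be supported on $S$, and let $B$ have at most $k$ nonzero rows outside $S$. Suppose that, for a map $\mathcal G$ and numbers $q\le1$ and $\mu\in(0,1)$:

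- (a) $\|(\mathcal GB-\mathcal GO)_T\|\le q\|B-O\|$ for all $T\supseteq S\cup\operatorname{supp}B$ with $|T\setminus S|\le2k+1$;
- (b) $|(\mathcal GO)_{j\cdot}|\le(1-\mu)\lambda$ for $j\notin S$;
- (c) $\|B-O\|\le\mu\lambda\sqrt k$.

Then $B^+=\mathcal T_\lambda(\mathcal GB)$ has at most $\|B-O\|^2/(\mu\lambda)^2\le k$ nonzero rows outside $S$. Moreover,

$$\|B^+-(\mathcal GO)_S\|\le Lq\|B-O\|+\lambda\sqrt{s_2},$$

where $s_2=\#\{j\in S:|(\mathcal GO)_{j\cdot}|<\nu\lambda\}$.

*Proof.* A nonzero row $j\notin S$ of $B^+$ satisfies $|(\mathcal GB-\mathcal GO)_{j\cdot}|>\mu\lambda$. The existence of $k+1$ such rows would contradict (a) and (c). So (a) applies to $T=S\cup\operatorname{supp}B\cup\operatorname{supp}B^+$, and gives the stated count.

By (b), $\mathcal T_\lambda(\mathcal GO)$ is supported on $S$. It lies within $\lambda\sqrt{s_2}$ of $(\mathcal GO)_S$. The Lipschitz property of $\mathcal T_\lambda$ completes the proof. □

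**Lemma 5.6.** Consider Algorithm 2 for a quadratic loss, and write $\mathcal G\beta=\beta-\eta\nabla\mathcal L(\beta)$. Let $\varrho,\mu\in(0,1)$, and put

$$\omega=(1+\varrho)/2,\qquad M_0=4/(1-\varrho),\qquad k=\lceil M_0^2s/\mu^2\rceil.$$

Suppose that $\|(I_d-\eta\nabla^2\mathcal L)_{TT}\|\le\varrho/L$ whenever $|T|\le s+2k+1$. Let $O$ be supported on $S$, with $\|O\|\le\lambda_0$ and $\|\mathcal GO-O\|_\infty\le(1-\mu)\lambda_{\rm tgt}$.

After $t\ge0$ steps at level $\lambda_{\rm tgt}$, the distance from the iterate to $O$ is at most

$$e_t=\varrho^tM_0\lambda_{\rm tgt}\sqrt s+\frac{\|(\mathcal GO-O)_S\|+\lambda_{\rm tgt}\sqrt{s_2}}{1-\varrho},$$

where $s_2$ is evaluated at $\lambda_{\rm tgt}$. The next iterate has at most $e_t^2/(\mu\lambda_{\rm tgt})^2$ nonzero entries outside $S$.

*Proof.* We claim that every iterate has at most $k$ nonzero entries outside $S$ and satisfies $\|\beta^t-O\|\le M_0\lambda_t\sqrt s$. This holds at $t=0$. If it holds at $t$, Lemma 5.5 preserves the sparsity and gives

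$$\|\beta^{t+1}-O\|\le(\varrho M_0+2)\lambda_t\sqrt s=M_0\omega\lambda_t\sqrt s\le M_0\lambda_{t+1}\sqrt s.$$

So Lemma 5.5 applies at every step. Iterating its bound at the level $\lambda_{\rm tgt}$ proves the result. □

### 5.5. Proofs of Theorem 4.7 and Proposition 4.8

*Proof of Theorem 4.7.* **Upper bound.** Let $A\to\infty$ and $\alpha,\tau\to0$ so slowly that $C=C(A,\alpha)$ satisfies

$$Cn\le d,\qquad C^2s\log d=o(n),\qquad C/\tau^2\le\log\log n.$$

For any fixed radial distribution, Assumption 4.1 holds with probability tending to one. By Theorem 4.5, $\widehat X$ then belongs, with probability tending to one, to a class $\mathcal D$ of designs satisfying

$$N=(1-o(1))n,\qquad\max_{|T|\le C_\varepsilon s}\|(X^TX/N-I_d)_{TT}\|=o(1).$$

Here $C_\varepsilon$ is a constant large enough for the use of Lemma 5.6 below.

Fix $X\in\mathcal D$, and consider the Gaussian linear model with variance $\sigma^2+\tau^2$. Let $\mathcal L(\beta)=\|y-X\beta\|^2/(2N)$, and let $O$ be the least squares estimator on $S$. Put

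$$\gamma=\varepsilon/5,\qquad u=\sigma\sqrt{2\log d/n},\qquad u'=\sigma\sqrt{2\log s/n}.$$

The coordinates of $\nabla\mathcal L(O)$ and of $O-\beta^*$ are centered Gaussian variables with variance at most $(1+o(1))\sigma^2/n$. Thus, except with probability $d^{-c}$ for some $c=c(\varepsilon)>0$,

$$\|\nabla\mathcal L(O)\|_\infty\le(1+\gamma)u,\qquad\|O-\beta^*\|_\infty\le u'+\gamma u.$$

On this event, $\min_{j\in S}|O_j|\ge(1+4\gamma)u$ and $\|O\|\le2$.

Run Algorithm 2 with

$$\eta=1,\quad\lambda_0=2,\quad\omega=3/4,\quad\lambda_{\rm tgt}=(1+2\gamma)u,\quad m=\lceil\log_2n\rceil+1.$$

Choose $L$ so that $\nu=(1+4\gamma)/(1+2\gamma)$. For large $n$, Lemma 5.6 applies with $\varrho=1/2$ and $\mu=\gamma/(1+2\gamma)$. Here $s_2=0$ and $(\mathcal GO-O)_S=0$, so $e_{m-1}=o(\lambda_{\rm tgt})$. The output therefore has support $S$.

Apply Theorem 4.6 with $p_0=d^{-c}$. Since $\rho(b^*)\|b^*\|^2\le4$ and $d\ge n$, the right side of (4.2) tends to zero.

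**Lower bound.** Put $\theta=(1-\varepsilon)\theta^*$. Give the value $\theta$ to a uniformly random set $S'$ of $s-1$ coordinates in $\{2,\dots,d\}$. Choose $\beta_1^*>0$ so that $\|\beta^*\|^2=1-\sigma^2$. Since $s\theta^2\to0$, this is possible with $\beta_1^*\ge\theta$.

Given $G$, the Bayes selector minimizes the residual sum of squares over these candidates. Exchanging $j\in S'$ with $k\notin S$ changes that sum by

$$2\sigma\theta\langle\epsilon,G_{\cdot j}-G_{\cdot k}\rangle+\theta^2\|G_{\cdot j}-G_{\cdot k}\|^2.$$

The squared norm is $2n(1+o_P(1))$, uniformly in $j,k$. Given $\epsilon$, the variables $\langle\epsilon,G_{\cdot j}\rangle$ are i.i.d. $N(0,\|\epsilon\|^2)$. The smallest change is therefore

$$2n\theta\,\big\{\theta-\theta^*+o_P(\theta^*)\big\}.$$

It is negative with probability tending to one, and then the Bayes selector fails. □

*Proof of Proposition 4.8.* Let $\log\xi_i$ be uniform on a long interval. If the interval is long enough, then with probability tending to one, $\xi_i>\xi_k$ implies

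$$\xi_i/\xi_k>\max_{l,j}|G_{lj}|\big/\min_{l,j}|G_{lj}|.$$

On this event, the ranks are a function of the $\xi_i$ and the signs of the $G_{ij}$.

Let the position $J$ of the nonzero entry be uniform. The design signs are independent and uniform. The response sign agrees with the sign in column $J$ with probability $\frac12+\frac1\pi\arcsin\theta$. Comparing with uniform signs, the mutual information between $J$ and the sign matrix is at most

$$(1+o(1))\,2n\theta^2/\pi^2=(1+o(1))(1-\varepsilon)^2\log d.$$

Fano's inequality completes the proof. □

### 5.6. Proof of Lemma 4.4

We have $\|\beta^*\|^2\le1/\rho_-$, because $\beta^{*T}\Gamma\beta^*\le1$.

The vector $\Xi_1U_1-\Xi_2U_2$ is rotation invariant and almost surely nonzero. So each $W_i$ has the law of the sign vector of $N(0,\Sigma)$, and $\Upsilon=\mathbb EW_iW_i^T$ satisfies $\Sigma=\sin(\pi\Upsilon/2)$. By Lemma 5.1, $u^TW_i$ is sub-Gaussian with variance proxy $1+\rho_+$, for every $u$ allowed in (4.1).

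Write $\sin(\pi x/2)=\sum_{p\text{ odd}}c_px^p$, and let $\circ$ denote the entrywise product. Then $u^T\widehat\Sigma v=\sum_pc_pY_p$, where

$$Y_p=M^{-p}\sum_{i_1,\dots,i_p}(u^TW_{\mathbf i})(v^TW_{\mathbf i}),\qquad W_{\mathbf i}=W_{i_1}\circ\dots\circ W_{i_p}.$$

Since $p$ is odd, some index occurs an odd number of times. Conditioning on the other indices shows that $u^TW_{\mathbf i}$ and $v^TW_{\mathbf i}$ have the same sub-Gaussian bound as before. Every summand thus has sub-exponential norm at most $C$.

Tuples of distinct indices have mean $u^T\Upsilon^{\circ p}v$. The other tuples form a fraction at most $p^2/M$. Hence

$$|\mathbb EY_p-u^T\Upsilon^{\circ p}v|\le Cp^2/M.\tag{5.7}$$

Next group the tuples by their pattern of equalities. Following Hoeffding (1963), write the average over a pattern with $r$ distinct indices as an average, over permutations, of means of $\lfloor M/r\rfloor\ge M/(2p)$ independent terms. Jensen's inequality gives

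$$\mathbb Ee^{x(Y_p-\mathbb EY_p)}\le e^{Cpx^2/M},\qquad|x|\le cM/p.$$

Apply Jensen's inequality once more, with weights $w_p=2^{-(p+1)/2}$ on the odd integers. Since $\sup_pp|c_p|/w_p<\infty$,

$$\mathbb E\exp\Big(x\sum_pc_p(Y_p-\mathbb EY_p)\Big)\le e^{Cx^2/M},\qquad|x|\le cM.$$

By (5.7), the total bias is at most $C/M$. This proves (4.1). □

### 5.7. Proofs of Theorem 4.9 and Corollary 4.10

*Proof of Theorem 4.9.* Constants now depend on $K,\rho_-,\rho_+$, but not on $C_0$. Write $\lambda=\lambda_{\rm tgt}$ and $q=1-1/(2\kappa)$. Then $Lq\le\varrho$ and $\nu=4\kappa+1$. For a block of size $h$, (4.1) implies

$$\mathbb P\big\{|u^TEv|>3K\sqrt{x/h}\big\}\le2e^{-x},\qquad1\le x\le h.\tag{5.8}$$

Each of the three steps below uses an event of probability at least $1-d^{-3}$.

**The path following stage.** Apply (5.8) to the full sample, with nets of constant radius and a union bound over supports. For $C_0$ large enough,

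$$\max_{|T|\le\widetilde s}\|E_{TT}\|\le\frac{\rho_-}2,\qquad\eta\|\nabla\mathcal L(\beta^*)\|_\infty\le\frac\lambda2,\qquad\|\nabla\mathcal L(\beta^*)_S\|\le C\sqrt{\frac{s+\log d}n}.$$

The first bound gives $\|(I_d-\eta\nabla^2\mathcal L)_{TT}\|\le q$. Lemma 5.6 applies with $O=\beta^*$, $\mu=1/2$ and $M_0=16\kappa$, since $s+2k+1\le\widetilde s$. The signal strength condition gives $s_2=0$.

Put $k_0=\lceil1+s/\log d\rceil\le3s$. By the choice of $m$, and for $C_0$ large enough, $e_{m-1}\le\lambda\sqrt{k_0}/2$. Therefore

$$\|\widetilde\beta-\beta^*\|\le\tfrac12\lambda\sqrt{k_0},\qquad|\operatorname{supp}(\widetilde\beta)\setminus S|\le k_0.\tag{5.9}$$

**Curvature within blocks.** We have $m\le C\log(2s)\le C\log d$. The block size thus satisfies $h\ge cC_0(s+\log d)$. This may be too small to control all sparse submatrices. By (5.9), however, only sets close to $S$ will matter.

There are $\exp\{O(s+\log d)\}$ sets $T\supseteq S$ with $|T\setminus S|\le2k_0+1$. Let $E_a$ be the error matrix of block $a$. By (5.8) and nets,

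$$\|(E_a)_{T\cup\{0\},\,T\cup\{0\}}\|\le\rho_-/2\quad\text{for all such }T\text{ and all }a.\tag{5.10}$$

So condition (a) of Lemma 5.5 holds for every $\mathcal G_t$, with $k=k_0$.

**An oracle iteration.** Let every column of $O^0$ equal $\beta^*$, and put $O^t=(\mathcal G_tO^{t-1})_S$. Column $O_a^t$ depends only on the blocks $a+1,\dots,a+t$. On (5.10),

$$\|O_a^t-\beta^*\|\le q\|O_a^{t-1}-\beta^*\|+(1-q)(1+K).$$

Hence $v_a^t=(-1,O_a^t)$ has norm at most $2+2K$.

Define the array $H^t$ by $H_a^t=(\mathcal G_tO^{t-1})_a-\beta^*$, with $H^0=0$. We claim that

$$|H^t_{j\cdot}|\le C\sqrt{\log d/n}\le\lambda/2\qquad\text{for all }j\text{ and all }t\le m.\tag{5.11}$$

Let $P_S$ be the coordinate projection onto $S$. Let $\zeta_a^t$ consist of coordinates $1,\dots,d$ of $E_{a+t}v_a^{t-1}$. Then $H_a^t=(I_d-\eta\Gamma)P_SH_a^{t-1}-\eta\zeta_a^t$, so

$$H^t_{ja}=-\eta\sum_{r=1}^tu_{j,t-r}^T\zeta_a^r,\qquad u_{j,l}=\{P_S(I_d-\eta\Gamma)\}^l\mathbf e_j,\tag{5.12}$$

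where $\mathbf e_j$ is the $j$th basis vector. The vectors $u_{j,l}$ are deterministic and supported on $S\cup\{j\}$. They satisfy $\|u_{j,l}\|\le q^l$.

In the definition of $\zeta_a^r$, replace $v_a^{r-1}$ by zero whenever its norm exceeds $2+2K$. This changes nothing on (5.10). Fix $r\le m$ and a unit vector $u$ proportional to some $u_{j,l}$. Let $a$ range over either $\{1,\dots,m\}$ or $\{m+1,\dots,2m\}$.

The blocks involved form a run of at most $2m-1$ consecutive indices, so they are distinct. Reveal them in order. Then $v_a^{r-1}$ is known before $E_{a+r}$ is revealed. For any fixed unit vector $(c_a)\in\mathbb R^m$, repeated use of (4.1) gives

$$\mathbb E\exp\Big(x\sum_ac_au^T\zeta_a^r\Big)\le\exp\Big(\frac{C\sqrt m\,|x|+Cx^2}h\Big),\qquad|x|\le ch.$$

Take a $1/2$-net of the unit sphere of $\mathbb R^m$, of size at most $5^m$. Take also a union bound over $j,l,r$ and the two halves. This involves at most $d^C$ events, and $h\ge cC_0\log d$. We obtain

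$$\frac1{2m}\sum_{a=1}^{2m}(u^T\zeta_a^r)^2\le\frac{C\log d}{2mh}\le\frac{C\log d}n.$$

The triangle inequality in (5.12) now proves (5.11).

**Comparison with the algorithm.** By (5.11), the rows of $\mathcal G_tO^{t-1}$ outside $S$ have norm at most $\lambda/2$. Those in $S$ have norm at least $\nu\lambda$. Starting from (5.9), Lemma 5.5 applies inductively with $k=k_0$, $\mu=1/2$ and $s_2=0$. It gives

$$\|B^t-O^t\|\le\tfrac12\varrho^t\lambda\sqrt{k_0},\qquad t\le m.$$

This comparison is deterministic, so the dependence of $\widetilde\beta$ on the blocks causes no difficulty.

For $t\ge m-1$ the bound is less than $\lambda/2$. By the count in Lemma 5.5, $B^m$ has no nonzero row outside $S$. By (5.11), $|\widehat\beta_j-\beta_j^*|\le\lambda$ for $j\in S$, so these coordinates are nonzero.

The number of iterations is $O(m+\log(2+K/\lambda))=O(\log n)$. □

*Proof of Corollary 4.10.* Let $\Omega=\Sigma^{-1}$. The regression of variable $j$ on the others has coefficients $-\Omega_{jk}/\Omega_{jj}$. The nonzero ones have magnitude at least $\rho_-\theta$. Since $\sum_k\Omega_{jk}^2\le\rho_-^{-2}$, there are at most $(\rho_-\theta)^{-2}$ of them.

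Apply Lemma 4.4 and Theorem 4.9 with

$$s=\min\{d,\lceil(\rho_-\theta)^{-2}\rceil\},\qquad\lambda_{\rm tgt}=\rho_-\theta/(4\kappa+2).$$

A union bound over the $d+1$ variables finishes the proof. □

## 6. Discussion

Rank correlations were developed for high-dimensional copula models by Liu et al. (2012) and Xue and Zou (2012), and for the transelliptical family by Liu, Han and Zhang (2012). Their arguments rest on entrywise error bounds, so the degree or an $\ell_1$ norm enters the conditions for selection. Cai and Zhang (2018) and Chen and Banerjee (2018) treated regression through Kendall's tau. These works concern rates rather than exact constants.

The closest result for Kendall's tau is due to Barber and Kolar (2018). They proved the sub-Gaussianity of Gaussian sign vectors, a condition introduced by Han and Liu (2017), and obtained $\ell_2$ rates without an $\ell_1$ factor. Their coordinatewise expansion has a remainder of order $s\log d/n$. Selection based on that bound requires

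$$n\gtrsim\theta^{-2}\log d+\theta^{-1}s\log d,$$

which is $s^{3/2}\log d$ when $\theta\asymp s^{-1/2}$. Corollary 4.10 removes the second term. For noisy covariates, the support recovery theorem of Loh and Wainwright (2017) assumes $n\gtrsim\max(s^2,s\log d)$, whereas Theorem 4.9 needs only $n\gtrsim s\log d$. Lin et al. (2024) discuss the analogous quadratic barrier for unpenalized estimators.

Normal scores are efficient for the bivariate Gaussian copula (Klaassen and Wellner, 1997). They were studied in high dimensions by Liu, Lafferty and Wasserman (2009) and Mai, He and Zou (2023). Theorem 4.5 goes further in two ways. It shows that the errors of different columns add in squares, which eliminates the sparsity from the bound. It also learns the scores and the radial factors from the ranks themselves. When the $f_j$ are linear, radial factors can be estimated from the norms of the rows, as in El Karoui (2010). That information is unavailable here.

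Several ingredients are borrowed. Algorithm 2 is a simplified form of the path following method of Wang, Liu and Zhang (2014); see also Ndaoud (2020). The bound (5.9) is a version of their refined rate. Using fresh data at each step is the basic device of stochastic approximation (Polyak and Juditsky, 1992). Adding noise to hide a bounded perturbation is the Gaussian mechanism of differential privacy (Dwork and Roth, 2014). The value $\theta^*$ is the known threshold of the Gaussian sequence model (Butucea et al., 2018).

## 7. Conclusion

When $d\gg n\Lambda$, ranks are enough to rebuild the latent Gaussian regression, for any fixed scale mixture and any increasing marginal transformations. Guarantees for the linear model then carry over with their constants. Over the full transelliptical family a constant factor is lost, and rotating the data blocks attains the optimal orders of sample size and signal strength.

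The results have limits. The reduction preserves constants when $\sigma$ is bounded below, and it applies to guarantees with small failure probability. It does not transfer confidence intervals at a fixed level. We have not determined the exact uniform constant, for which Proposition 4.8 gives the lower bound $\pi/2$. The constants in the proofs are not optimized, and no numerical study is reported.

## References

Barber, R. F. and Kolar, M. (2018). ROCKET: Robust confidence intervals via Kendall's tau for transelliptical graphical models. *Ann. Statist.* **46**.

Bobkov, S. and Ledoux, M. (2019). One-dimensional empirical measures, order statistics, and Kantorovich transport distances. *Mem. Amer. Math. Soc.* **261**.

Butucea, C., Ndaoud, M., Stepanova, N. A. and Tsybakov, A. B. (2018). Variable selection with Hamming loss. *Ann. Statist.* **46**.

Cai, T. T. and Zhang, L. (2018). High-dimensional Gaussian copula regression: Adaptive estimation and statistical inference. *Statist. Sinica* **28**.

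Chen, S. and Banerjee, A. (2018). Sparse linear isotonic models. *AISTATS*. arXiv:1710.05989.

Chen, W.-K., Dafnis, N. and Paouris, G. (2015). Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Adv. Math.* **280**.

Dwork, C. and Roth, A. (2014). The algorithmic foundations of differential privacy. *Found. Trends Theor. Comput. Sci.* **9**.

El Karoui, N. (2010). High-dimensionality effects in the Markowitz problem and other quadratic programs with linear constraints: Risk underestimation. *Ann. Statist.* **38**.

Han, F. and Liu, H. (2017). Statistical analysis of latent generalized correlation matrix estimation in transelliptical distribution. *Bernoulli* **23**.

Hoeffding, W. (1956). On the distribution of the number of successes in independent trials. *Ann. Math. Statist.* **27**.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58**.

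Klaassen, C. A. J. and Wellner, J. A. (1997). Efficient estimation in the bivariate normal copula model: Normal margins are least favourable. *Bernoulli* **3**.

Lin, L., Su, F., Mou, W., Ding, P. and Wainwright, M. J. (2024). When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv:2411.02909.

Liu, H., Han, F., Yuan, M., Lafferty, J. and Wasserman, L. (2012). High-dimensional semiparametric Gaussian copula graphical models. *Ann. Statist.* **40**.

Liu, H., Han, F. and Zhang, C.-H. (2012). Transelliptical graphical models. *NIPS*.

Liu, H., Lafferty, J. and Wasserman, L. (2009). The nonparanormal: Semiparametric estimation of high dimensional undirected graphs. *J. Mach. Learn. Res.* **10**.

Loh, P.-L. and Wainwright, M. J. (2017). Support recovery without incoherence: A case for nonconvex regularization. *Ann. Statist.* **45**.

Mai, Q., He, D. and Zou, H. (2023). Coordinatewise Gaussianization: Theories and applications. *J. Amer. Statist. Assoc.* **118**.

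Ndaoud, M. (2020). Scaled minimax optimality in high-dimensional linear regression: A non-convex algorithmic regularization approach. arXiv:2008.12236.

Polyak, B. T. and Juditsky, A. B. (1992). Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.* **30**.

Wang, W., Wainwright, M. J. and Ramchandran, K. (2010). Information-theoretic bounds on model selection for Gaussian Markov random fields. *IEEE ISIT*.

Wang, Z., Liu, H. and Zhang, T. (2014). Optimal computational and statistical rates of convergence for sparse nonconvex learning problems. *Ann. Statist.* **42**. arXiv:1306.4960.

Xue, L. and Zou, H. (2012). Regularized rank-based estimation of high-dimensional nonparanormal graphical models. *Ann. Statist.* **40**.

Zhang, C.-H. (2010). Nearly unbiased variable selection under minimax concave penalty. *Ann. Statist.* **38**.
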